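# Confidence Intervals for Network-Assisted Regression with Arbitrary Network Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression models for network-linked data use covariates computed from the network, such as degrees, embeddings or estimated communities. Conformal prediction is valid for any such covariate that treats the nodes symmetrically, whereas confidence intervals for parameters usually need a separate limit theorem for each covariate. We give one subsampling procedure that is valid for all of them. It evaluates a statistic on $R$ random subnetworks containing $m$ of the $n$ nodes. It reports the range of the results, padded by the largest effect of changing polylogarithmically many nodes. The target is the median of the statistic on an $m$-node network, where $m/n$ may be any fixed fraction in $[1/2,1)$. For half-samples, the coverage is at least $1-2/(R+1)-O(R\sqrt{\log n/n})$. This holds uniformly over all relabeling-invariant statistics, all graphon models with independent nodes at any sparsity, and simple random samples from any finite network. The leading term is sharp, and the expected length is at most a multiple of the statistic's standard deviation plus the padding. For bounded variables, a variant has finite-sample coverage for expectations, including population least squares coefficients. The padding must be computed or bounded. We show that it cannot be omitted, and that it is negligible for bounded local covariates when expected degrees are bounded.

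## 1 Introduction

Studies of network-linked data often regress a node's response $Y$ on conventional covariates $X$ and on covariates $\hat Z$ computed from the network. One may ask whether a student's centrality in a friendship network is associated with grades, or how accurately a graph neural network predicts engagement. These are questions about parameters, and they call for confidence intervals. The difficulty is that each $\hat Z_i$ may depend on the entire network, and only one network is observed.

For prediction, Lunde, Levina and Zhu (2023) resolved this difficulty. They showed that conformal prediction is valid under joint exchangeability for any covariate that treats the nodes symmetrically. They left open how to obtain intervals for parameters, especially expectations. Later work has done so through limit theorems for particular covariates and sparsity regimes. For many statistics in common use, no limit theorem is known.

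One can avoid limit theorems by splitting the nodes into disjoint batches and reporting the range of the batch estimates (Kuchibhotla et al., 2024). A 95% interval then needs about six batches. In a sparse network this divides every degree by six, which can destroy the structure that the covariates measure. Large subnetworks preserve this structure, but they overlap, and their estimates have an unknown dependence.

Our first contribution is to show that this dependence has a worst case, which is the Gaussian one. Let $f$ be any statistic that is invariant to relabeling, and let $\theta$ be its median on a network with $n/2$ nodes. Draw $R$ random halves of the observed nodes. Let $\widehat C$ be the range of the values that $f$ takes on these subnetworks when up to $k$ nodes of each may be changed. For $k$ of order $\log^4 n$, we prove

$$
P(\theta\in\widehat C)\ \ge\ 1-\frac{2}{R+1}-CR\sqrt{\frac{\log n}{n}}, \tag{1}
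$$

where $C$ is an absolute constant. The nodes may be independent draws from any graphon model, or a simple random sample from any fixed network. The leading term is the familiar one from conformal prediction, as if $\theta$ were exchangeable with the subsample values. An analogous bound holds for subnetworks containing any fixed fraction $m/n\in[1/2,1)$ of the nodes. To our knowledge, (1) is new even for i.i.d. data without a network.

Our second contribution is a finite-sample interval for the expectation of any bounded invariant statistic. With bounded variables, this gives a confidence set for the population least squares coefficient under arbitrary symmetric network covariates.

The generality has two costs. The parameter refers to a network with $m<n$ nodes, and the effect of changing $k$ nodes must be computed or bounded. We show that the second step cannot be dropped.

Section 2 reviews earlier work, and Section 3 describes the models and the algorithm. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

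## 2 Related Work

### 2.1 Inference for Network-Assisted Regression

Conformal prediction for networks has been extended to dyadic responses (Lunde et al., 2026) and to conditional guarantees (Shen and Yu, 2026). These results concern unobserved responses.

For parameters, Le and Li (2022) study a linear model with network effects in a low-dimensional subspace. Li, Chakraborty and Lunde (2025) give conditions for asymptotic normality and bootstrap consistency with local subgraph frequencies and spectral embeddings as covariates. Li and Lunde (2026) prove central limit theorems for spatial autoregressions on sparse graphons.

Resampling methods for networks include those of Bhattacharyya and Bickel (2015) and Green and Shalizi (2022) for subgraph counts. The jackknife of Lin et al. (2020) is conservative in expectation for general statistics. Lunde and Sarkar (2023) establish subsampling with $m/n\to0$ when the statistic has a limiting distribution. We assume no limiting distribution.

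### 2.2 Subsampling

The constant $1/(R+1)$ goes back to the typical value theorem of Hartigan (1969), which is exact for certain location estimators under symmetry. Hartigan (1975) and Wu (1990) justify large subsamples for asymptotically normal or smooth statistics. Politis and Romano (1994) allow general limit laws but need $m/n\to0$.

The closest statistical result is the HulC of Kuchibhotla et al. (2024). We borrow from it the use of a range and of the median as a target. It uses disjoint batches, so it requires $m\lesssim n/\log_2(2/\alpha)$ at level $\alpha$.

Rare observations are a known obstacle to going further (Bahadur and Savage, 1956). Luo and Barber (2024) show that black-box tests of an algorithm's performance have little power unless the available sample is many times the size being evaluated. Our padding is a supremum over unobserved data, so it lies outside their framework.

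### 2.3 Noise Stability

Borell (1985) showed that half-spaces are extremal for pairs of correlated Gaussian vectors. Discrete versions are due to Mossel et al. (2010), Mossel (2010) and Isaksson and Mossel (2012), and Lifshitz (2020) treats noise that is one-sided, as ours is. These versions restrict the influence of individual coordinates, and their bounds deteriorate when the underlying distribution has very small atoms. We can assume neither condition.

Our proof starts from the coordinate-by-coordinate argument of De et al. (2016), which uses a Hessian identity of Mossel and Neeman (2015). Enlarging a set by a few coordinate changes is classical in concentration of measure (Talagrand, 1995), and choosing the changes greedily appears in Etesami et al. (2020). The new step is to show that polylogarithmically many changes remove both restrictions while keeping the exact Gaussian bound.

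## 3 Problem Setup and a Subsampling Algorithm

### 3.1 Jointly Exchangeable Models

We observe responses $Y_i$, covariates $X_i$ and a connection matrix $A$ on $n$ nodes. We call the array $G=(Y_i,Y_j,X_i,X_j,A_{ij})_{i,j\le n}$ a network, and write $G_S$ for its restriction to a set $S$ of nodes. Fix $n/2\le m<n$ and put $\epsilon=1-m/n$. Each of the following settings defines a law $Q$ on $m$-node networks.

**Setting 1 (Independent triplets and a graphon model).** The triplets $(Y_i,X_i,\xi_i)$ are i.i.d. Given them, the edges are independent with probabilities $\rho_nw(\xi_i,\xi_j)\wedge1$. The graphon $w$ and the sparsity $\rho_n$ are arbitrary. Here $Q$ is the law of the network on the first $m$ nodes.

**Setting 2 (Sampling from a population network).** The network $G$ is induced by a simple random sample of $n$ nodes from a fixed network on $N\ge n$ nodes. The population is arbitrary, and $N$ need not be known. Here $Q$ is the law of the network induced by a simple random sample of $m$ nodes from the population.

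Every jointly exchangeable array on $N$ nodes reduces to Setting 2 after conditioning on the array up to relabeling. This includes the model with neighborhood effects of Lunde, Levina and Zhu (2023). In that case the parameters describe the realized population.

### 3.2 Network Covariates and Parameters

Given an $m$-node network $H$, an algorithm $\zeta$ computes covariates $\hat Z_1,\dots,\hat Z_m$. We require only that permuting the nodes permutes the output. The algorithm may use responses, as in a neighborhood average of $Y$. Regression coefficients and average losses computed from $(Y_i,X_i,\hat Z_i)_{i\le m}$ then satisfy the following condition.

**Assumption 1.** The statistic $f$ is a measurable real function of an $m$-node network and is invariant to relabeling.

Our targets are the median and the mean of $f$ under $Q$. For any number $\theta$, define its median bias by

$$
\operatorname{bias}(\theta)=\max\{0,\ \tfrac12-Q(f\ge\theta),\ \tfrac12-Q(f\le\theta)\}.
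$$

This is zero when $\theta$ is a median. Prior knowledge, such as a range for the responses or a bound on the degrees, enters through a set of admissible networks.

**Assumption 2.** The set $\mathcal N$ of $m$-node networks is known and invariant to relabeling, and $Q(\mathcal N)\ge1-\delta$.

One may always take $\mathcal N$ to contain all networks and $\delta=0$.

### 3.3 Padded Subsampling

Call $H'$ a *$k$-modification* of $H$ if, after relabeling, the two networks agree on some set of $m-k$ nodes. The remaining nodes may have different responses, covariates and edges. Let $f_k^+(H)$ and $f_k^-(H)$ be the supremum and infimum of $f$ over $H$ and its admissible $k$-modifications. We take these functions to be measurable. The *padding* is

$$
\omega_k(H)=\max\{f_k^+(H)-f(H),\ f(H)-f_k^-(H)\}.
$$

**Algorithm 1 (Padded subsampling).**

*Input:* the network $G$, the statistic $f$, and integers $m,R,k$.

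1. Draw independent uniform $m$-element subsets $S_1,\dots,S_R$ of the observed nodes.
2. Compute $f_k^-(G_{S_r})$ and $f_k^+(G_{S_r})$ for each $r$, recomputing the network covariates within the subnetwork.
3. Output $\widehat C=[\min_rf_k^-(G_{S_r}),\ \max_rf_k^+(G_{S_r})]$.

Replacing $f_k^\pm$ by outer bounds only widens the interval, so it preserves every coverage guarantee below.

## 4 Main Results: Validity of Subsampling with Network Data

Throughout, $c$ and $C$ denote positive absolute constants. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

### 4.1 Validity for Medians

Subsampling fails when the observed sample is far from a large family of possible subsamples. We first bound how often this can happen. For standard normal variables $Z,Z'$ with correlation $-\gamma$, let

$$
K_\gamma(a,b)=P\{Z\le\Phi^{-1}(a),\ Z'\le\Phi^{-1}(b)\}.
$$

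**Proposition 1.** *Let $0<\eta\le1/2$, $L=\log(1/\eta)$ and $k\ge C(L/\epsilon)^4$. There is a $\gamma>0$ satisfying*

$$
m/n\le\gamma^2\le\min\{1-\epsilon/2,\ m/n+C\sqrt{L/n}\}
$$

*for which the following holds for every $N\ge n$. Let $T$ be a uniform $n$-subset of $\{1,\dots,N\}$, and let $S$ be a uniform $m$-subset of $T$. Let $\mathcal A$ and $\mathcal B$ be families of $n$-subsets and $m$-subsets, with $P(T\in\mathcal A)=a$ and $P(S\in\mathcal B)=b$. Then*

$$
P\{T\in\mathcal A,\ \ |S\setminus S'|\le k\text{ for some }S'\in\mathcal B\}\ \ge\ K_\gamma(a,b)-\eta .
$$

The proof reveals the population one node at a time and follows the conditional probabilities of the two events. At a node with a large effect, we resample its membership in the subsample. At a node with a small effect, the Gaussian inequality holds up to a third-order error, and we cancel that error by occasionally changing the membership in the favorable direction. Both kinds of change are controlled by a quadratic variation, so their number depends on neither $n$ nor $N$.

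Define the Gaussian error level

$$
\alpha_R=\int_0^1\Phi\Big(\sqrt{\tfrac{m}{n-m}}\ \Phi^{-1}(t)\Big)^R\,dt .
$$

It equals $1/(R+1)$ when $m=n/2$. For every fixed ratio $m/n<1$, it tends to zero as $R\to\infty$.

**Theorem 1 (Validity of padded subsampling).** *Suppose that Assumptions 1 and 2 hold in Setting 1 or Setting 2. Let $R\ge2$, $0<\eta\le1/2$ and $k\ge C\{\log(1/\eta)/\epsilon\}^4$. Then, for every $\theta$,*

$$
P(\theta\in\widehat C)\ \ge\ 1-2\alpha_R-2R\left\{\operatorname{bias}(\theta)+\delta+\eta+C\sqrt{\frac{\log(1/\eta)}{n\epsilon}}\right\}.
$$

For a median $\theta$, taking $m=n/2$ and $\eta=n^{-1/2}$ gives (1) whenever $\delta\le n^{-1/2}$.

**Remark 1.** Suppose that $R$ and $\epsilon$ are fixed, $\delta\to0$, and $k\to\infty$ arbitrarily slowly. Then the coverage of a median is at least $1-2\alpha_R-o(1)$, uniformly over statistics and models. The same holds for any parameter whose median bias vanishes, such as the center of a central limit theorem for $f$.

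### 4.2 Length and Sharpness

The algorithm is not told the rate of convergence of the statistic, but its length adapts to that rate. Norms and variances below are taken under $Q$.

**Theorem 2 (Length and exactness).**

(a) *In either setting,*

$$
\mathbb E|\widehat C|\le\sqrt{2R\operatorname{Var}(f)}+2\sqrt R\,\|\omega_k\|_2 .
$$

(b) *In Setting 1, let $n\to\infty$ with $R$ and $\epsilon$ fixed. Suppose that, under $Q$, $\omega_k=o_P(n^{-1/2})$ and*

$$
f=\theta_n+\frac1m\sum_{i=1}^m\phi(Y_i,X_i,\xi_i)+o_P(n^{-1/2}),
$$

*where the summands have a fixed law with mean zero and variance $\varsigma^2\in(0,\infty)$. Then $P(\theta_n\in\widehat C)\to1-2\alpha_R$. Moreover, $\sqrt n|\widehat C|$ converges in law to $\varsigma\sqrt{\epsilon/(1-\epsilon)}$ times the range of $R$ independent standard normal variables.*

Part (b) applies to the mean of bounded responses, so $\alpha_R$ cannot be improved in Theorem 1. It also shows that little is lost in regular problems. With 39 half-samples, the limiting coverage is 95% and the limiting length averages about $4.3\,\varsigma/\sqrt n$. The normal interval based on all $n$ nodes has length $3.92\,\varsigma/\sqrt n$.

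Padding is necessary even for a sample proportion.

**Proposition 2.** *Let $f$ be the mean of binary responses, and suppose that $k+2\le(n-m)/4$. There is a model in Setting 1 in which, for every $R$, Algorithm 1 misses each median of $f$ with probability at least $\frac14e^{-18\epsilon(k+2)}$.*

Thus a small error $\eta$ requires $k$ of order at least $\log(1/\eta)/\epsilon$, and Theorem 1 uses the fourth power of this quantity. At $m=n$, the interval for a proportion has length at most $2k/n$, so $k$ would have to be of order $\sqrt n$.

### 4.3 Finite-Sample Validity for Expectations

Proposition 1 also controls extreme quantiles, and these can be combined to bound a mean. Suppose that $0\le f\le1$. Fix $\alpha\in(0,1)$ and let $J=\lceil\log_2n\rceil$. For $1\le j\le J$, put

$$
a_j=\frac{\alpha2^{-j}}{10},\qquad R_j=\lceil a_j^{-C/\epsilon}\rceil,\qquad k_j=\left\lceil\frac{C\log^4(1/a_j)}{\epsilon^8}\right\rceil .
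$$

Let $[\underline f_j,\overline f_j]$ be the output of Algorithm 1 with parameters $(R_j,k_j)$, and define

$$
\widehat C_{\rm mean}=\left[\sum_{j=1}^J2^{-j}\underline f_j-\delta,\ \ \sum_{j=1}^J2^{-j}\overline f_j+2^{-J}+\delta\right].
$$

For fixed $\alpha$ and $\epsilon$, this uses polynomially many subsamples and changes polylogarithmically many nodes.

**Theorem 3 (Finite-sample validity for expectations).** *Suppose that Assumptions 1 and 2 hold in either setting, with $\delta$ known and $0\le f\le1$. If the absolute constant $C$ above is large enough, then*

$$
P(\mathbb E_Qf\in\widehat C_{\rm mean})\ge1-\alpha .
$$

*With $\nu=2C/\epsilon$, the expected distance from either endpoint to $\mathbb E_Qf$ is at most*

$$
16\,\alpha^{-1/2}\big(\|f-\mathbb E_Qf\|_\nu+\|\omega_{k_J}\|_\nu\big)+n^{-1}+\delta .
$$

Now let $W_i=(1,X_i,\hat Z_i)\in\mathbb R^p$. The population least squares coefficient $\beta_m$ solves

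$$
\mathbb E_Q\Big[\frac1m\sum_iW_iW_i^\top\Big]\beta_m=\mathbb E_Q\Big[\frac1m\sum_iW_iY_i\Big]. \tag{2}
$$

Suppose that $|Y_i|\le1$ and $\|W_i\|_\infty\le1$. Apply Theorem 3 at level $\alpha/(p^2+p)$ to each average in (2), rescaled to $[0,1]$. Let $\widehat B$ contain all vectors that solve (2) for some choice of entries from these intervals.

**Corollary 1 (Regression with arbitrary network covariates).** *Under Assumption 2 and these boundedness conditions, $P(\beta_m\in\widehat B)\ge1-\alpha$ in either setting, for every permutation-equivariant algorithm $\zeta$.*

## 5 Examples

The coverage results need no analysis of the covariates. To see that the intervals are short, one must bound the padding. In both examples we consider Setting 1 with $n\rho_n\sup w\le d$ for a known constant $d$. We let $\mathcal N$ require all degrees to be below $D=\lceil\log n\rceil$. A union bound allows $\delta=nd^D/D!$, which decays faster than any power of $n$.

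**Example 1: Local covariates.** Suppose that $\hat Z_i$ is a bounded function of the network within a fixed distance $r$ of node $i$. This covers truncated degrees and subgraph counts, neighborhood averages, and bounded outputs of a fixed message-passing network.

Between two admissible networks, changing $k$ nodes affects at most $2kD^r$ summands of each average in (2). The padding of an admissible network is therefore $O(kD^r/n)$.

Resampling one node, together with its edge variables to earlier nodes, changes an average by at most $2/m$ times the total size of that node's old and new $r$-neighborhoods. These sizes have bounded moments of all orders, by comparison with a branching process. Burkholder's inequality then gives $\|f-\mathbb E_Qf\|_\nu=O(n^{-1/2})$ for each fixed $\nu$.

Suppose that $\alpha,\epsilon,p$ are fixed and that the matrix in (2) has eigenvalues bounded away from zero. Theorem 3 then shows that $\widehat B$ has diameter $O_P(n^{-1/2})$.

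**Example 2: Regression with fitted communities.** Let $\ell$ and $\lambda$ take values in $[0,1]$, with $\lambda$ symmetric. Consider the best penalized fit over community assignments $z$ from a finite set:

$$
f(H)=\min_z\frac1m\Big\{\sum_i\ell(Y_i,X_i,z_i)+\sum_{i<j}A_{ij}\lambda(z_i,z_j)\Big\}.
$$

This statistic is global, and we know of no general limit theorem for it at bounded degree. Between admissible networks, changing $k$ nodes alters the objective by at most $k(1+D)/m$ for every $z$. Algorithm 1 therefore needs only $R$ evaluations of $f$ and this explicit padding, provided that the subnetworks are admissible. Otherwise it may report the whole line, an event of probability at most $R\delta$.

## 6 Discussion

Overlapping subsamples can be calibrated as though the statistic were a sample mean, provided that a few nodes are allowed to change. This gives inference for parameters of $m$-node networks under the same symmetry condition on covariates that conformal prediction uses.

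Several limitations remain. We have not evaluated the absolute constants, so the bounds do not yet give a numerical choice of $k$ for moderate $n$. The number of subsamples that our bounds require grows exponentially in $1/\epsilon$. For a black-box covariate, computing the padding may require exhaustive search, and for an unstable one the padding may be large. Sharp padding bounds for spectral embeddings would be useful, as would closing the gap between Theorem 1 and Proposition 2.

## Appendix

Write $K=K_\gamma$, $\tau^2=1-\gamma^2$, $s=\Phi^{-1}(a)$ and $t=\Phi^{-1}(b)$. The normal density with correlation $-\gamma$ is $\psi(s,t)=\tau^{-1}\varphi(t)\varphi((s+\gamma t)/\tau)$. Differentiation gives

$$
\partial_bK=\Phi\Big(\frac{s+\gamma t}{\tau}\Big),\quad
\partial_a^2K=\frac{\gamma\psi}{\varphi(s)^2},\quad
\partial_a\partial_bK=\frac{\psi}{\varphi(s)\varphi(t)},\quad
\partial_b^2K=\frac{\gamma\psi}{\varphi(t)^2},\quad
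\partial_\gamma K=-\psi. \tag{3}
$$

The function $K$ is symmetric. In each argument separately, it is increasing, convex and 1-Lipschitz.

We first prove a version of Proposition 1 for independent inclusion indicators.

**Lemma 1.** *Let $0<p<1$, $1/2\le\gamma^2<1$ and $0<\eta\le1/2$. Let $x_i\sim\mathrm{Bernoulli}(p)$ and $z_i\sim\mathrm{Bernoulli}(\gamma^2)$, $i\le N$, be independent, and put $y_i=x_iz_i$. Let $\mathcal A,\mathcal B\subseteq\{0,1\}^N$ satisfy $P(x\in\mathcal A)=a$ and $P(y\in\mathcal B)=b$. If $k\ge C\{\log(1/\eta)/\tau^2\}^4$, then*

$$
P\{x\in\mathcal A,\ \operatorname{dist}(y,\mathcal B)\le k\}\ge K(a,b)-\eta,
$$

*where $\operatorname{dist}$ is Hamming distance.*

*Proof.* Put $q=\gamma^2p$, $\sigma^2=p(1-p)$ and $\sigma'^2=q(1-q)$. Then $\sigma'^2\ge\gamma^2\sigma^2\ge\sigma^2/2$. Define

$$
\Lambda=\sqrt{2\log(4/\eta)},\qquad h=\tau^2/\Lambda,\qquad\kappa=c_0h^2/\Lambda .
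$$

We will choose a large absolute constant $C_0$ first, and then a small absolute constant $c_0$. Let $I=\varphi\circ\Phi^{-1}$, so that $I'=-\Phi^{-1}$ and $I''=-1/I$.

*Step 1: A modified subsample.* We construct $y'\in\{0,1\}^N$ one coordinate at a time. Let $M_i=P(x\in\mathcal A\mid x_1,\dots,x_i)$. Let $M_i'$ be the probability that $(y_1',\dots,y_i')$, completed by independent $\mathrm{Bernoulli}(q)$ coordinates, lies in $\mathcal B$. Let $i_*$ be the first time at which $M_i$ or $M_i'$ is outside $[\Phi(-\Lambda),\Phi(\Lambda)]$. Both end in $\{0,1\}$, so $i_*\le N$. For $i>i_*$, set $y_i'=y_i$.

For $i\le i_*$, condition on the past and write $(M,M')=(M_{i-1},M'_{i-1})$. There are numbers $u,v$, determined by the past, such that

$$
M_i-M=(x_i-p)\,u\,I(M),\qquad M_i'-M'=(y_i'-q)\,v\,I(M').
$$

There are two cases.

- *Large step:* $\max(|u|,|v|)>\kappa$. Set $y_i'=x_i'z_i$, where $x_i'$ is an independent copy of $x_i$.
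- *Small step:* $\max(|u|,|v|)\le\kappa$. Start from $y_i'=y_i$. If this is the value that lowers $M_i'$, flip it using an independent coin. Choose the coin so that the total probability of a flip at this step is $\mu=C_0\sigma'^2v^2/h^2$.

The coin exists because each value of $y_i$ has probability at least $\sigma'^2$, and $C_0\kappa^2/h^2\le1$ for small $c_0$.

*Step 2: $K(M_i,M_i')$ is a submartingale up to time $i_*$.* At a large step, the two increments are independent and centered. Jensen's inequality in each argument gives the claim.

Consider a small step. All possible new states lie in the rectangle

$$
\mathcal R=[M-\kappa I(M),M+\kappa I(M)]\times[M'-\kappa I(M'),M'+\kappa I(M')].
$$

Since $\kappa\Lambda\le c_0$, the coordinates $s$ and $t$ differ on $\mathcal R$ from their central values by at most $2\kappa$. The partial derivatives of $\log\psi$ there are at most $3/h$ in absolute value, and $\kappa\le c_0h$. Hence $\varphi(s)$, $\varphi(t)$ and $\psi$ stay within a factor of two of their central values. Denote the central value of $\psi$ by $\psi_0$.

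Measure displacements in units of $I(M)$ and $I(M')$. Differentiating (3) once more shows that, in these units, the third derivatives of $K$ are bounded by $C\psi_0/h$ on $\mathcal R$. The bound $\Phi(x)\ge\varphi(x)/(1+|x|)$ also gives

$$
I(M')\,\partial_bK\ge c\,h\psi_0\quad\text{on }\mathcal R. \tag{4}
$$

Before any flip, the displacements are $U=(x_i-p)u$ and $V=(y_i-q)v$. They are centered. By Taylor's theorem and (3), their expected effect on $K$ is at least

$$
\frac{\psi_0}{2}\mathbb E(\gamma U^2+2UV+\gamma V^2)-\frac{C\psi_0}{h}\big(\sigma^2|u|^3+\sigma'^2|v|^3\big). \tag{5}
$$

We have $\mathbb EU^2=\sigma^2u^2$, $\mathbb EUV=\gamma^2\sigma^2uv$ and $\mathbb EV^2\ge\gamma^2\sigma^2v^2$. Therefore

$$
\mathbb E(\gamma U^2+2UV+\gamma V^2)\ge\gamma\sigma^2(|u|-\gamma|v|)^2 .
$$

If $|u|\ge2|v|$, this term absorbs the $|u|^3$ term in (5), because $|u|\le c_0h$. Otherwise, $\sigma^2|u|^3\le16\sigma'^2|v|^3$. In both cases, (5) is at least $-C\psi_0\sigma'^2|v|^3/h$.

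A flip raises $M_i'$ by $|v|I(M')$. By (4), flips add at least

$$
c\mu|v|h\psi_0=cC_0\psi_0\sigma'^2|v|^3/h
$$

to the expectation. For large $C_0$, this cancels the loss and proves the claim.

After time $i_*$, both $M_i$ and $M_i'$ are martingales. The conditional probability of $\{x\in\mathcal A,\ y'\in\mathcal B\}$ at time $i_*$ is therefore at least $(M_{i_*}+M'_{i_*}-1)_+$. For all $a',b'\in[0,1]$,

$$
K(a',b')\le\min(a',b')=(a'+b'-1)_++\min(a',b',1-a',1-b').
$$

At time $i_*$, the last minimum is at most $\Phi(-\Lambda)\le\eta/4$. Optional stopping gives

$$
P(x\in\mathcal A,\ y'\in\mathcal B)\ge K(a,b)-\eta/4. \tag{6}
$$

*Step 3: Few coordinates are changed.* For $i\le i_*$, put

$$
e_i=\sigma^2\min(u^2,\kappa^2),\qquad e_i'=\sigma'^2\min(v^2,\kappa^2),
$$

and set both to zero afterwards. Let $\pi_i$ be the conditional probability that $y_i'\ne y_i$. It equals $2\gamma^2\sigma^2$ at a large step and $\mu$ at a small step. Hence

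$$
\pi_i\le2(e_i+e_i')/\kappa^2. \tag{7}
$$

Within distance $\kappa I(M)$ of $M$, we have $-I''\ge1/(2I(M))$. By concavity, at any displacement $\xi I(M)$ the function $I$ lies below its tangent at $M$ by at least $I(M)\min(\xi^2,\kappa^2)/4$. Since $|x_i-p|\ge1/2$ with probability at least $\sigma^2$,

$$
\mathbb E[I(M_i)\mid\text{past}]\le I(M)(1-e_i/16).
$$

The same bound holds for $M_i'$, with $e_i'$, before flips. Flips increase the expectation of $I(M_i')$ by at most

$$
2\Lambda\,\mu|v|I(M')\le2C_0c_0\,e_i'I(M')\le e_i'I(M')/32
$$

when $c_0$ is small. Consequently,

$$
I(M_i)\exp\Big(\frac1{32}\sum_{j\le i}e_j\Big)\quad\text{and}\quad I(M_i')\exp\Big(\frac1{32}\sum_{j\le i}e_j'\Big)
$$

are nonnegative supermartingales with initial values at most $\varphi(0)$.

If $\sum_je_j>33\Lambda^2$, the first process is at least $\varphi(\Lambda)e^{\Lambda^2}$ at time $i_*-1$. By the maximal inequality, this has probability at most $e^{-\Lambda^2/2}=\eta/4$. The same applies to $\sum_je_j'$. By (7), $\sum_i\pi_i\le132\Lambda^2/\kappa^2$ with probability at least $1-\eta/2$.

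Let $H_i$ count the changed coordinates up to time $i$. The process $2^{H_i}\exp(-\sum_{j\le i}\pi_j)$ is a supermartingale. For $k\ge200\Lambda^2/\kappa^2$, it follows that

$$
P(H_N>k)\le\eta/2+2^{-k}e^{132\Lambda^2/\kappa^2}\le3\eta/4.
$$

Since $\Lambda^2/\kappa^2=c_0^{-2}(\Lambda^2/\tau^2)^4$, the assumed bound on $k$ suffices. Combining this with (6) proves the lemma. ∎

*Proof of Proposition 1.* If $k\ge m$, the claim is immediate with $\gamma^2=m/n$. Suppose that $k<m$, so that $n\ge C(L/\epsilon)^4$. Put $\beta=C_1\sqrt{L/n}$ and

$$
p=(1-\beta)\frac nN,\qquad\gamma^2=\frac{1+\beta}{1-\beta}\cdot\frac mn .
$$

If $C$ is large relative to $C_1$, then $\beta\le\epsilon/6$. Thus $\gamma^2\le m/n+3\beta\le1-\epsilon/2$, as required.

View $x$ and $y$ from Lemma 1 as sets. Their expected sizes are $(1-\beta)n$ and $(1+\beta)m$. For large $C_1$, Chernoff's bound shows that $E=\{|x|\le n,\ |y|\ge m\}$ has probability at least $1-\eta/4$.

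Draw two independent uniform orderings of the population. When $|x|\le n$, enlarge $x$ to an $n$-set $T(x)$ by adding the earliest missing elements in the first ordering. When $|y|\ge m$, let $S(y)$ consist of the earliest $m$ elements of $y$ in the second ordering. On $E$ we have $S(y)\subseteq T(x)$. By symmetry, the conditional law of $(T(x),S(y))$ given $E$ is the law of $(T,S)$.

For fixed orderings, apply Lemma 1 with error $\eta/4$ to

$$
\mathcal A^*=\{x:|x|\le n,\ T(x)\in\mathcal A\},\qquad\mathcal B^*=\{y:|y|\ge m,\ S(y)\in\mathcal B\}.
$$

Their probabilities $a^*$ and $b^*$ depend on different orderings and are therefore independent. Also, $\mathbb Ea^*\ge a-\eta/4$ and $\mathbb Eb^*\ge b-\eta/4$. Separate convexity and the Lipschitz property give $\mathbb EK(a^*,b^*)\ge K(a,b)-\eta/2$.

A single insertion or deletion replaces at most one of the earliest $m$ elements of a set. Performing insertions first, we see that $|S(y)\setminus S(y')|\le\operatorname{dist}(y,y')$ whenever both sets have at least $m$ elements. The probability in the proposition is therefore at least

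$$
P\{x\in\mathcal A^*,\ \operatorname{dist}(y,\mathcal B^*)\le k\}-P(E^c)\ge K(a,b)-\eta. \qquad\blacksquare
$$

**Lemma 2.** *Let $k,\eta,\gamma$ be as in Proposition 1, and suppose that $Q(\{f\ge\theta\}\cap\mathcal N)\ge b$. Put $g=P\{f_k^+(G_{S_1})\ge\theta\mid G\}$. In either setting, for every $\ell\in[0,1]$,*

$$
\mathbb E(\ell-g)_+\le\sup_{0\le a\le1}\{\ell a-K_\gamma(a,b)\}+\eta .
$$

*Proof.* In Setting 2, let $\mathcal B$ contain the $m$-subsets of the population whose networks are admissible and satisfy $f\ge\theta$. Let $\mathcal A$ contain the $n$-subsets for which $g<\ell$, and let $a$ be its probability. If $|S_1\setminus S'|\le k$ for some $S'\in\mathcal B$, then $f_k^+(G_{S_1})\ge\theta$. Proposition 1 gives

$$
\mathbb E(\ell-g)_+=\ell a-\mathbb E[g\mathbf 1\{g<\ell\}]\le\ell a-K_\gamma(a,b)+\eta .
$$

In Setting 1, generate $N$ nodes with the same link probabilities and sample $n$ of them. The sampled network has the law of $G$. Apply the preceding bound conditionally on the $N$-node network. The fraction of its $m$-subsets that lie in $\mathcal B$ has mean at least $b$. Its variance is at most $m^2/N$, because disjoint subsets induce independent networks. Since $K_\gamma$ is Lipschitz in its second argument, letting $N\to\infty$ proves the claim. ∎

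*Proof of Theorem 1.* Put $\gamma_0^2=m/n$ and $\Gamma(t)=\Phi(\sqrt{m/(n-m)}\,\Phi^{-1}(t))$. By (3), $K_{\gamma_0}(a,1/2)=\int_0^a\Gamma(t)\,dt$. Between $\gamma_0$ and $\gamma$, we have $|\partial_\gamma K|\le C/\sqrt\epsilon$. Apply Lemma 2 with $b=(1/2-\operatorname{bias}(\theta)-\delta)_+$. This gives

$$
\mathbb E(\ell-g)_+\le\int_0^1(\ell-\Gamma(t))_+\,dt+\mathcal E,
$$

where $\mathcal E$ is the expression in braces in the theorem. For $g\in[0,1]$,

$$
(1-g)^R=\int_0^1R(R-1)(1-\ell)^{R-2}(\ell-g)_+\,d\ell .
$$

The weight $R(R-1)(1-\ell)^{R-2}$ is nonnegative and integrates to $R$. The subsamples are independent given $G$, so

$$
P\Big\{\max_rf_k^+(G_{S_r})<\theta\Big\}=\mathbb E(1-g)^R\le\int_0^1(1-\Gamma(t))^R\,dt+R\mathcal E=\alpha_R+R\mathcal E .
$$

The last equality uses $1-\Gamma(t)=\Gamma(1-t)$. Applying the same argument to $-f$ completes the proof. ∎

*Proof of Theorem 2.* Write $f_r=f(G_{S_r})$. Each $G_{S_r}$ has law $Q$ up to relabeling, and

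$$
|\widehat C|\le\Big\{2\sum_r(f_r-\mathbb E_Qf)^2\Big\}^{1/2}+2\Big\{\sum_r\omega_k(G_{S_r})^2\Big\}^{1/2}.
$$

Jensen's inequality proves (a).

For (b), $|S_r\cap S_{r'}|/n\to(1-\epsilon)^2$ in probability when $r\ne r'$. The multivariate central limit theorem, applied conditionally on the subsets, gives

$$
\sqrt n\,(f_r-\theta_n)_{r\le R}\ \Rightarrow\ \varsigma\Big(Z_0+\sqrt{\epsilon/(1-\epsilon)}\,Z_r\Big)_{r\le R},
$$

where $Z_0,\dots,Z_R$ are independent standard normal variables. The limiting coordinates are all positive with probability $\alpha_R$, and all negative with the same probability. The padding is negligible, so both claims follow. ∎

*Proof of Proposition 2.* We use the fact that every median of a binomial law lies between the floor and the ceiling of its mean (Kaas and Buhrman, 1980). Let the responses be $\mathrm{Bernoulli}(\lambda/n)$, where $\lambda=2(k+2)/\epsilon\le n/2$. Put

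$$
\lambda'=(1-\epsilon)\lambda-k-2=(1-3\epsilon/2)\lambda,\qquad E=\Big\{\sum_{i\le n}Y_i\le\lceil\lambda'\rceil\Big\}.
$$

On $E$, the upper endpoint is at most $(\lceil\lambda'\rceil+k)/m$. This is less than $\lfloor(1-\epsilon)\lambda\rfloor/m$, and hence less than every median of $f$.

With success probability $\lambda'/n$, the event $E$ has probability at least $1/2$. The Kullback–Leibler divergence of that sample law from the true one is at most $2(\lambda-\lambda')^2/\lambda=9\epsilon(k+2)$. Data processing gives $\frac12\log\{1/P(E)\}-\log2\le9\epsilon(k+2)$, which is the claim. ∎

*Proof of Theorem 3.* We first bound a single extreme quantile. Let $a\le1/4$, and suppose that $Q(\{f\ge\theta\}\cap\mathcal N)\ge a$. For any $\gamma^2\le1-\epsilon/2$ and $t\ge a$, (3) and the bound $|\Phi^{-1}(a)|\le\sqrt{2\log(1/a)}$ give

$$
\partial_tK_\gamma(t,a)\ge\Phi\big(-2|\Phi^{-1}(a)|/\tau\big)\ge a^{C_2/\epsilon}=:\ell
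$$

for an absolute constant $C_2$. Hence $\sup_t\{\ell t-K_\gamma(t,a)\}\le a\ell$.

Apply Lemma 2 with $\eta=a\ell$, which is permitted when $k\ge C\log^4(1/a)/\epsilon^8$. We obtain $\mathbb E(\ell-g)_+\le2a\ell$, so $P(g\le\ell/2)\le4a$. For $R\ge a^{-C/\epsilon}$, it follows that

$$
P\Big\{\max_rf_k^+(G_{S_r})<\theta\Big\}\le4a+(1-\ell/2)^R\le5a. \tag{8}
$$

Let $q_j$ be the largest number with $Q(f\mathbf 1_{\mathcal N}\ge q_j)\ge2^{-j}$. By (8), $\overline f_j\ge q_j$ with probability at least $1-5a_j$; this is automatic if $q_j=0$. The quantile function of $f\mathbf 1_{\mathcal N}$ is at most $q_j$ on $(1-2^{1-j},1-2^{-j}]$. Therefore

$$
\mathbb E_Qf\le\sum_{j=1}^J2^{-j}q_j+2^{-J}+\delta .
$$

The upper endpoint thus fails with probability at most $\sum_j5a_j\le\alpha/2$. The same argument for $1-f$ handles the lower endpoint.

For the second claim, bounding a maximum by a sum of $\nu$th powers gives

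$$
\mathbb E|\overline f_j-\mathbb E_Qf|\le R_j^{1/\nu}\big(\|f-\mathbb E_Qf\|_\nu+\|\omega_{k_J}\|_\nu\big),
$$

and likewise for $\underline f_j$. Since $R_j^{1/\nu}\le2a_j^{-1/2}$, we have $\sum_j2^{-j}R_j^{1/\nu}\le16\,\alpha^{-1/2}$. Together with $2^{-J}\le1/n$, this proves the bound. ∎

*Proof of Corollary 1.* Equivariance of $\zeta$ makes each average in (2) invariant to relabeling. By Theorem 3 and a union bound, all $p^2+p$ intervals contain their expectations with probability at least $1-\alpha$. On that event, $\beta_m\in\widehat B$. ∎
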